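# The Exact Radius of Tractability for Partition Functions with Bounded Parameter Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Quadrature approximates the partition function of a graphical model well when the parameter vector is small. We ask exactly how small it has to be. For binary models with interactions of order at most $r\ge3$, the critical norm is $\ell_{r/(r-1)}$, and we determine the critical radius $\beta_r$ explicitly; for example, $\beta_3\approx1.221$. On every smaller ball, a quadrature of dimension-independent degree yields a deterministic fully polynomial approximation scheme. On the ball of radius exactly $\beta_r$, no fixed polynomial is accurate, but importance sampling from three product distributions is still fully polynomial. On every larger ball, it is **NP**-hard to approximate the partition function of $n$ variables within a factor $\exp(n^\gamma)$, for any $\gamma<1$. Both algorithms rest on a sharp inequality of Moser–Trudinger type for the hypercube, which holds at the critical constant itself.

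## 1. Introduction

Computing the partition function is the basic obstacle to inference in graphical models. Piatkowski & Morik (2016) approach it by replacing the exponential with a polynomial and integrating the result exactly. Their guarantee holds for any graph and involves the parameters only through a norm. The required degree, however, is proportional to $\|\theta\|_2\max_x\|\phi(x)\|_2$, and the second factor grows with the model. They remark that other norms could be used. This raises a question: *what is the largest ball of parameters on which the partition function can be approximated in polynomial time, regardless of structure and dimension?*

Sharp computational thresholds are well studied for pairwise models, in terms of the vertex degree (Sly & Sun, 2014) or the spectrum of the couplings (Chen et al., 2025; Galanis et al., 2026). For such models our question has no finite answer, since every Euclidean ball is tractable (Koehler et al., 2022).

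For general higher-order models, polynomial interpolation (Barvinok, 2017) and Glauber dynamics (Anari et al., 2024) succeed when the Lipschitz constant or the Hessian of the energy is small. Variational methods approximate the log-partition function up to $o(n)$ under a Euclidean norm condition (Jain et al., 2019). None of these results locates the radius.

Let $r\ge 3$ and $p=r/(r-1)$. This is the only exponent for which the radius can be positive and finite (Section 5). With $\beta_r$ as in Definition 1, our results are the following.

- If $\|\theta\|_p\le\beta_r$, then $2^n\le Z(\theta)\le C_r2^n$, and no larger radius has this property (Theorem 6).
- For each $\beta<\beta_r$, a deterministic quadrature achieves relative error $\varepsilon$ on $\|\theta\|_p\le\beta$ in time $\mathcal O(d\log d)+\mathrm{poly}(1/\varepsilon)$, where $d$ is the number of parameters (Theorem 7).
- On the whole ball $\|\theta\|_p\le\beta_r$, a randomized algorithm achieves it in time $\mathcal O(d^2)+d\cdot\mathrm{poly}(1/\varepsilon)$ (Theorem 8).
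- For each $\beta>\beta_r$ and $\gamma<1$, approximation within a factor $\exp(n^\gamma)$ is **NP**-hard on $\|\theta\|_p\le\beta$ (Theorem 9).

Thus, unless **NP** = **RP**, a fully polynomial randomized approximation scheme (FPRAS) exists if and only if $\beta\le\beta_r$.

That $Z(\theta)\le C_r2^n$ holds on *some* small $\ell_p$ ball is a routine consequence of hypercontractivity. The work lies in finding the best radius and reaching it, as in Moser's (1971) sharpening of Trudinger's inequality.

## 2. Notation and background

Throughout, $r\ge3$ is fixed and $p=r/(r-1)$. The letters $C$ and $\kappa$ denote large and small positive constants that depend only on $r$ and may change between occurrences. Further dependence is shown by subscripts.

### 2.1. Graphical Models

Let $\mathcal X=\{-1,1\}^n$, and let $S$ range over the subsets of $[n]$ with $1\le|S|\le r$. Write $x^S=\prod_{i\in S}x_i$ and $\phi(x)=(x^S)_S$, also for $x\in\mathbb R^n$. Every positive binary model with factors of order at most $r$ has a unique representation

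$$\mathbb P_\theta(x)=\frac{e^{f(x)}}{Z(\theta)},\qquad f(x)=\langle\theta,\phi(x)\rangle,\qquad Z(\theta)=\sum_{x\in\mathcal X}e^{f(x)}.$$

All parameter norms refer to this minimal representation, rather than the overcomplete one by indicator functions. The input lists the $d$ nonzero parameters, and we assume that each vertex occurs in one of them. Runtimes count arithmetic operations and evaluations of elementary functions.

Let $\pi_a$ be the product distribution on $\mathcal X$ with mean $a$, and let $\mathbb E_0$ denote expectation under the uniform distribution $\pi_0$. By Jensen's inequality, $2^{-n}Z(\theta)=\mathbb E_0e^f\ge1$. A single spin with mean $t$ has relative entropy

$$I(t)=\tfrac{1+t}2\ln(1+t)+\tfrac{1-t}2\ln(1-t)=\sum_{j\ge1}\frac{t^{2j}}{2j(2j-1)}.$$

**Definition 1.** *The critical radius is*

$$\beta_r=(r!)^{1/r}c_r,\qquad\text{where}\qquad c_r=\min_{0<t\le1}\frac{I(t)}{t^r}\le \ln 2 .$$

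*The minimizer, which is unique by Lemma 2, is denoted by $m$.*

The number $c_r$ is the known critical inverse temperature of the $r$-spin Curie–Weiss model (Mukherjee et al., 2020).

*Table 1. Guarantees that hold for arbitrary structure.*

| Method | Condition | Guarantee |
|---|---|---|
| Piatkowski & Morik (2016) | none | error $\varepsilon$, degree $\mathcal O(\sqrt d\,\Vert\theta\Vert_2+\ln\frac1\varepsilon)$ |
| Barvinok (2017) | small total interaction at each vertex | error $\varepsilon$, quasi-polynomial time |
| Anari et al. (2024) | small Hessian | rapid mixing |
| Jain et al. (2019) | $\Vert\theta\Vert_2^2=o(n^{3-r})$ | factor $e^{o(n)}$, subexponential time |
| Algorithm 1 | $\Vert\theta\Vert_p\le\beta<\beta_r$ | deterministic, fully polynomial |
| Algorithm 2 | $\Vert\theta\Vert_p\le\beta_r$ | FPRAS, optimal radius |

The conditions in the second and third rows are incomparable with ours. They admit many models of large norm. On the other hand, $f=t\,n^{-1/p}x_1\cdots x_{r-1}\sum_{i\ge r}x_i$ has $\|\theta\|_p\le t$, while its Lipschitz constant and Hessian grow like $t\,n^{1/r}$.

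### 2.2. Entropy and Hypercontractivity

If $\nu$ is a distribution on $\mathcal X$ with mean $\mu$, and $\|a\|_\infty<1$, then

$$\mathrm{KL}(\nu\|\pi_a)=\mathrm{KL}(\nu\|\pi_\mu)+\mathrm{KL}(\pi_\mu\|\pi_a),\tag{1}$$

$$\tfrac12\|\mu-a\|_2^2\le\mathrm{KL}(\pi_\mu\|\pi_a)\le\frac{\|\mu-a\|_2^2}{1-\|a\|_\infty^2}.\tag{2}$$

The bounds in (2) are Pinsker's inequality and the $\chi^2$ bound, applied to each coordinate.

We use two forms of hypercontractivity under $\pi_0$ (Bonami, 1970; O'Donnell, 2014). Let $k\ge2$ be real. If $g$ is multilinear of degree at most $j$ with coefficient vector $b$, then

$$\|g\|_{L^k}\le(k-1)^{j/2}\|b\|_2.\tag{3}$$

If $g$ and $h$ do not depend on $x_i$, then

$$\|g+x_ih\|_{L^k}^2\le\|g\|_{L^k}^2+(k-1)\|h\|_{L^k}^2.\tag{4}$$

## 3. Algorithm

Strictly inside the critical ball, the Taylor polynomial of degree $k=\mathcal O(\ln\frac1\varepsilon)$ will turn out to be accurate. Integrating it term by term costs $d^{\mathcal O(k)}$. To reduce this to $e^{\mathcal O(k)}$, we grade the vertices by their influence and discard products of high total grade, in the spirit of sparse grids (Smolyak, 1963). Below, $M$ is a large integer that depends only on $r$.

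**Algorithm 1** (graded quadrature). *Input:* $\theta$ and a degree $k\ge2$.

1. Order the vertices so that $\sum_{S\ni i}|\theta_S|^p$ is non-increasing in $i$.
2. Let $\mathrm{lev}(i)$ be the least integer $l\ge0$ with $i\le2^lk$. Let $f_l$ be the sum of the terms $\theta_Sx^S$ with $\mathrm{lev}(\max S)=l$.
3. Set $P_{0,0}=1$ and $P_{0,t}=0$ for $t>0$. For $1\le j\le k$ and $0\le t\le Mk$, compute $P_{j,t}=\sum_{l=0}^tf_lP_{j-1,t-l}$, reducing by $x_i^2=1$.
4. Return $\hat Z_k=2^n\sum_{j=0}^k\frac1{j!}\sum_{t=0}^{Mk}(\text{constant term of }P_{j,t})$.

### 3.1. Reaching the Boundary via Randomization

At radius $\beta_r$, a constant fraction of $Z(\theta)$ can come from an exponentially small part of $\mathcal X$. We will show that, up to a global sign, there is at most one such ordered phase, and that it can be read off the parameters.

Write $t^{\langle r-1\rangle}=\mathrm{sign}(t)|t|^{r-1}$, and define $\vartheta$ by

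$$\theta_S=r!\,c_r\,\vartheta_S^{\langle r-1\rangle},\qquad\text{so that}\qquad\|\theta\|_p\le\beta_r\iff\|\vartheta\|_r^r\le1/r!.\tag{5}$$

A *pattern* is a nonzero vector $\sigma\in\{-1,0,1\}^n$, and $|\sigma|$ is the size of its support. Put $\Phi(\sigma)=(\sigma^S/|\sigma|)_{|S|=r}$. The *misfit* of $\sigma$ is

$$\rho(\sigma)=\sum_{|S|=r}|\vartheta_S-\Phi(\sigma)_S|^r.$$

Each pair $T\subset S$ with $|T|=r-1$, $|S|=r$ and $\theta_S\ne0$ defines two *candidate* patterns $\pm\tau$. Here $\tau_i=\mathrm{sign}(\theta_{T\cup\{i\}})$ if $i\notin T$ and $|\theta_{T\cup\{i\}}|\ge|\theta_S|$, and $\tau_i=0$ otherwise.

**Algorithm 2** (three-phase sampling). *Input:* $\theta$ and a sample size $N$.

1. Let $\sigma_*$ be a candidate of least misfit, or $0$ if there is no candidate.
2. Draw $x^{(1)},\dots,x^{(N)}$ independently from $q=\frac13(\pi_0+\pi_{m\sigma_*}+\pi_{-m\sigma_*})$.
3. Return $\tilde Z_N=\frac{2^n}N\sum_jw(x^{(j)})$, where $w=e^f\pi_0/q$.

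There are at most $2rd$ candidates. Each misfit takes time $\mathcal O(d)$, since the sets with $\theta_S=0$ need only be counted. The total time is therefore $\mathcal O(d^2+dN)$.

Finite precision is harmless. The analysis tolerates an additive error $1/n$ in the misfits, and changing $m$ by $\kappa/n$ changes $q$ by a bounded factor.

## 4. Analysis

We begin with a single spin.

**Lemma 2.** *The minimizer $m$ is unique and lies in $(0,1)$. For all $t\in[-1,1]$,*

$$I(t)-c_r|t|^r\ge\kappa\,\mathrm{dist}(t,\{0,m,-m\})^2.$$

*Proof.* By the power series of $I$, the ratio $I(t)/t^r$ has positive second derivative as a function of $\ln t$. It diverges as $t\to0$ because $r>2$, and its slope tends to $+\infty$ as $t\to1$. So its minimum is unique, interior and nondegenerate. Hence $I(t)-c_r|t|^r$ is nonnegative, vanishes only at $0$ and $\pm m$, and has positive second derivative at these points. Compactness gives the bound. ∎

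The next lemma shows that all large patterns of small misfit are close to $\pm\sigma_*$.

**Lemma 3.** *Decoding. Every pattern $\sigma$ satisfies*

$$\min_{b\in\{0,\sigma_*,-\sigma_*\}}\|\sigma-b\|_2^2\le C\,(1+|\sigma|\rho(\sigma)).$$

*Proof.* Put $\ell=|\sigma|$ and $h=1+\ell\rho(\sigma)$. We may assume that $h/\ell$ is below a sufficiently small constant, since otherwise $b=0$ works. In particular, $\ell\ge2r$.

We use the following averaging fact twice. Given a family of at most $Ch\ell^{r-1}$ sets of size $r$, some $(r-1)$-subset $T$ of the support of $\sigma$ is contained in at most $Ch$ of them.

First take the sets with $|\vartheta_S-\sigma^S/\ell|\ge1/(2\ell)$. There are at most $(2\ell)^r\rho(\sigma)\le 2^rh\ell^{r-1}$ of these. For the resulting $T$, let $\tau_i=\sigma^T\mathrm{sign}(\vartheta_{T\cup\{i\}})$ if $i\notin T$ and $|\vartheta_{T\cup\{i\}}|\ge1/(2\ell)$, and let $\tau_i=0$ otherwise. Then $\tau$ differs from $\sigma$ in at most $Ch\le\ell/2$ places. So $\tau$ is nonzero, and therefore a candidate.

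We have $\tau^S\neq\sigma^S$ for at most $Ch\ell^{r-1}$ sets, and $\big|1/|\tau|-1/\ell\big|\le Ch/\ell^2$. Hence $\|\Phi(\tau)-\Phi(\sigma)\|_r^r\le Ch/\ell$. The triangle inequality gives $\rho(\sigma_*)\le\rho(\tau)\le Ch/\ell$, and then

$$\|\Phi(\sigma_*)-\Phi(\sigma)\|_r^r\le Ch/\ell.\tag{6}$$

If $|\sigma_*|>2\ell$, each of the $\binom\ell r$ sets in the support of $\sigma$ would contribute at least $(2\ell)^{-r}$ to (6), which is impossible for small $h/\ell$. So $|\sigma_*|\le2\ell$. Every $r$-set with $\sigma^S\ne\sigma_*^S$ now contributes at least $(2\ell)^{-r}$, so there are at most $Ch\ell^{r-1}$ such sets.

Averaging again gives a set $T$ in the support of $\sigma$ with $\sigma^T\sigma_i=\sigma_*^T(\sigma_*)_i$ for all but $Ch$ indices $i$. Take $b=(\sigma^T\sigma_*^T)\,\sigma_*$, where the scalar factor lies in $\{0,\pm1\}$. ∎

Let $\mathcal A=\{0,m\sigma_*,-m\sigma_*\}$. For $a\in\mathcal A$, let $\mathcal X_a$ consist of those $x\in\mathcal X$ for which $a$ is a nearest point of $\mathcal A$ in Euclidean distance. For the next two lemmas, fix $a\in\mathcal A$ and a nonempty $B\subseteq\mathcal X_a$, and put

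$$\nu=\pi_a(\cdot\mid B),\qquad\mu=\mathbb E_\nu x,\qquad u=\mathbb E_\nu\phi(x),\qquad\xi=u-\phi(\mu),$$

$$L=\mathrm{KL}(\nu\|\pi_a)=-\ln\pi_a(B),\qquad D=\mathrm{KL}(\nu\|\pi_0),\qquad K=\mathrm{KL}(\nu\|\pi_\mu),$$

$$V=\|\mu\|_r^r,\qquad s=(1+D)/c_r.$$

By (1) and (2),

$$D=K+\sum_iI(\mu_i),\qquad\tfrac12\|\mu-a\|_2^2\le L\le K+C\|\mu-a\|_2^2.\tag{7}$$

Voronoi cells are convex, so $a$ is also a nearest point of $\mathcal A$ to $\mu$. In particular, $\|\mu-a\|_2^2\le\|\mu\|_2^2\le2D$. It follows that

$$1+L+\|\mu\|_2^2+\|a\|_2^2\le Cs,\qquad V\le s.\tag{8}$$

**Lemma 4.** *Moments under bounded covariance. Suppose that the covariance matrix of $\nu$ has operator norm at most $\lambda$. For every $\eta>0$, with $R=\eta L+C_{\lambda,\eta}$,*

$$\|\xi\|_r^r\le Rs^{r-1}\qquad\text{and}\qquad r!\,\|u\|_r^r\le V^r+Rs^{r-1}.$$

*Proof. Step 1: a Euclidean bound.* This is the usual level-$j$ argument. Let $b_T=\mathbb E_\nu(x-a)^T$, and for $1\le j\le r$ let $g=\sum_{|T|=j}b_T(x-a)^T$. If $x,x'$ are independent samples from $\pi_a$, then $g(x)=\mathbb E_{x'}\sum_{|T|=j}b_T(x-x')^T$. The coordinates of $x-x'$ are independent, symmetric and bounded by $2$. Jensen's inequality and (3), applied to their signs, give

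$$\|g\|_{L^k(\pi_a)}\le2^j(k-1)^{j/2}\Big(\sum_{|T|=j}b_T^2\Big)^{1/2}.$$

By Hölder's inequality, $\sum_{|T|=j}b_T^2=\mathbb E_\nu g\le e^{L/k}\|g\|_{L^k(\pi_a)}$. Taking $k=2+L$ yields $\sum_{|T|=j}b_T^2\le C(1+L)^j$.

Since $u_S-a^S=\sum_{\emptyset\ne T\subseteq S}a^{S\setminus T}b_T$, the Cauchy–Schwarz inequality and (8) give

$$\|u-\phi(a)\|_2^2\le C\sum_{j=1}^r(1+L)^j(1+\|a\|_2^2)^{r-j}\le C(1+L)s^{r-1}.$$

The same estimate holds for $\phi(\mu)-\phi(a)$, with $(\mu-a)^T$ in place of $b_T$, because $\|\mu-a\|_2^{2j}\le(2L)^j$. Therefore

$$\|\xi\|_2^2\le C(1+L)s^{r-1}.\tag{9}$$

*Step 2: large moments involve few vertices.* We follow the entropic proof of Chang's lemma (Impagliazzo et al., 2014). For $\gamma\in(0,1)$, let $W$ be the union of all $S$ with $|u_S|>\gamma$. Cover $W$ by such sets $S_1,\dots,S_J$, each containing a vertex that lies in none of its predecessors. Under $\pi_0$, the signs $x^{S_1},\dots,x^{S_J}$ are independent and uniform. Data processing, (1) and (2) give $D\ge J\gamma^2/2$. Hence $|W|\le2rD/\gamma^2$.

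If $S\not\subseteq W$, then $|u_S|\le\gamma$. Also $|\mu^S|\le\gamma$, because $|\mu_i|=|u_{\{i\}}|\le\gamma$ for $i\notin W$.

*Step 3: sets inside $W$.* Fix $T$ and let $y_i=\mathrm{Cov}_\nu(x^T,x_i)$. Then $\|y\|_2^2=\mathrm{Cov}_\nu(x^T,\langle y,x\rangle)\le\sqrt\lambda\,\|y\|_2$, so $\|y\|_2^2\le\lambda$. For $i\notin T$ we have $\xi_{T\cup\{i\}}=y_i+\mu_i\xi_T$. Thus $E_j=\sum_{S\subseteq W,|S|=j}\xi_S^2$ satisfies

$$E_1=0,\qquad E_j\le2\lambda|W|^{j-1}+2|W|E_{j-1},$$

and so $E_j\le C\lambda|W|^{j-1}$. We use this inside $W$, and (9) with Step 2 for all other sets, to obtain

$$\mathcal E:=\sum_S\max(|u_S|,|\mu^S|)^{r-2}\xi_S^2\le(C\gamma L+C_{\lambda,\gamma})s^{r-1}.\tag{10}$$

Since $\|\xi\|_r^r\le2^{r-2}\mathcal E$, the first claim follows by choosing $\gamma$ small in terms of $\eta$.

*Step 4: the leading term.* Let $v_i=\mu_i^{\langle r-1\rangle}$ and $G(z)=\sum_Sv^Sz^S$. Taylor's theorem for $|\cdot|^r$ at $\mu^S$, summed over $S$, gives

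$$\|u\|_r^r\le G(\mu)+r\big(\mathbb E_\nu G(x)-G(\mu)\big)+\tbinom r2\mathcal E.\tag{11}$$

As $r\ge3$, we have $\|v\|_2^2\le\|v\|_1\le\|\mu\|_2^2\le Cs$. The polynomials $r!\,G(z)$ and $\langle v,z\rangle^r$ differ only by terms of lower degree and terms with a repeated index. Hence, for $z\in[-1,1]^n$,

$$|r!\,G(z)-\langle v,z\rangle^r|\le r!\sum_{j<r}\|v\|_1^j+\tbinom r2\|v\|_2^2\|v\|_1^{r-2}\le Cs^{r-1}.$$

Moreover, $\langle v,\mu\rangle=V$, and a second Taylor expansion gives

$$\mathbb E_\nu\langle v,x\rangle^r-V^r\le\tbinom r2\|v\|_1^{r-2}\,\mathrm{Var}_\nu\langle v,x\rangle\le C\lambda s^{r-1}.$$

So (11) implies $r!\,\|u\|_r^r\le V^r+C_\lambda s^{r-1}+C\mathcal E$. The second claim follows from (10). ∎

We now show that the entropy cost of $\nu$ exceeds its mean energy by a fixed fraction of $L$. It is essential that this fraction does not depend on $\lambda$.

**Lemma 5.** *Stability. There is $\delta_0\in(0,\frac12]$, depending only on $r$, with the following property. If $\|\theta\|_p\le\beta_r$ and the covariance matrix of $\nu$ has operator norm at most $\lambda$, then*

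$$\Delta:=D-\mathbb E_\nu f\ge\delta_0L-C_\lambda.$$

*Proof.* For $y\ge t$ we have $y^{\langle r-1\rangle}-t^{\langle r-1\rangle}\ge2^{2-r}(y-t)^{r-1}$. Integration gives Young's inequality with a remainder: for all real $y$ and $t$,

$$r\,t^{\langle r-1\rangle}y\le|y|^r+(r-1)|t|^r-2^{2-r}|y-t|^r.$$

Apply it with $t=s\vartheta_S$ and $y=u_S$, sum over $S$, and multiply by $r!\,c_rs^{1-r}$. Using (5), Lemma 4, $V\le s$ and $c_r<1$, we get

$$r\,\mathbb E_\nu f\le c_rV+R+(r-1)(1+D)-\kappa s^{1-r}\|u-s\vartheta\|_r^r.$$

Here $R=\eta L+C_{\lambda,\eta}$, and $\eta$ will be chosen last. With $H=r\Delta+2R+r$, this reads

$$H\ge1+R+(D-c_rV)+\kappa s^{1-r}\|u-s\vartheta\|_r^r.$$

Choose $\sigma\in\{-1,0,1\}^n$ with $m\sigma$ nearest to $\mu$. By (7) and Lemma 2, $D-c_rV\ge K+\kappa\|\mu-m\sigma\|_2^2$. Together with Lemma 4, this gives

$$1+K+\|\mu-m\sigma\|_2^2+s^{1-r}\big(\|u-s\vartheta\|_r^r+\|\xi\|_r^r\big)\le CH.\tag{12}$$

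We claim that $\mathrm{dist}(m\sigma,\mathcal A)^2\le CH$. This is clear if $\ell:=|\sigma|\le H$, so assume $\ell>H$. By (7),

$$D-\ell I(m)=K+\mathrm{KL}(\pi_\mu\|\pi_{m\sigma})+\sum_iI'(m\sigma_i)(\mu_i-m\sigma_i).$$

The last sum has at most $\ell$ nonzero terms. By (2) and (12), the right side is at most $C\sqrt{\ell H}$ in absolute value. Since $I(m)=c_rm^r$, it follows that $|s-\ell m^r|\le C\sqrt{\ell H}$, and in particular $s\le C\ell$.

For $|S|=r$, write

$$m^r(\ell\vartheta_S-\sigma^S)=(\ell m^r-s)\vartheta_S+(s\vartheta_S-u_S)+\xi_S+\big(\mu^S-(m\sigma)^S\big).$$

Each of the four vectors on the right satisfies $\|\cdot\|_r^r\le CH\ell^{r-1}$:

- For the first, use (5) and $(\ell H)^{r/2}\le H\ell^{r-1}$.
- For the second and third, use (12).
- The fourth has entries bounded by $2$. By telescoping the tensor powers, its squared Euclidean norm is at most $r^2\|\mu-m\sigma\|_2^2\max(\|\mu\|_2,\|m\sigma\|_2)^{2r-2}\le CH\ell^{r-1}$.

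Hence $\rho(\sigma)\le CH/\ell$, and Lemma 3 proves the claim.

Since $a$ is a nearest point of $\mathcal A$ to $\mu$, the claim and (12) give $\|\mu-a\|_2^2\le CH$. By (7), $L\le C_0H$ for some $C_0\ge1$ that depends only on $r$. Now choose $\eta=1/(4C_0)$. Then $L\le rC_0\Delta+L/2+C_\lambda$, which is the assertion with $\delta_0=1/(2rC_0)$. ∎

It remains to arrange bounded covariance. Reducing correlations at a small cost in entropy is the idea of correlation rounding (Barak et al., 2011; see also Jain et al., 2019; Eldan, 2020). We implement it by an extremal choice of $B$.

**Theorem 6.** *Sharp exponential inequality. There is $\delta\in(0,1)$, depending only on $r$, such that for $\|\theta\|_p\le\beta_r$ the weights of Algorithm 2 satisfy $\mathbb E_qw^{1+\delta}\le C$. In particular,*

$$2^n\le Z(\theta)\le C\,2^n.$$

*For each $\beta>\beta_r$, the supremum of $2^{-n}Z(\theta)$ over $\|\theta\|_p\le\beta$ grows exponentially in $n$.*

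*Proof.* Fix $a\in\mathcal A$ and $t\in\mathbb R$. Put $w_a=e^f\pi_0/\pi_a$ and $B_0=\{x\in\mathcal X_a:\ln w_a(x)\ge t\}$. Assume that $B_0$ is nonempty, and let $L_0=-\ln\pi_a(B_0)$. With $\alpha=\delta_0/4$, choose a nonempty $B\subseteq B_0$ that maximizes

$$\ln\pi_a(B)+\alpha\,\big\|\mathbb E_{\pi_a}[x\mid B]-a\big\|_2^2,$$

and use the notation above for this $B$. Comparison with $B_0$, together with (7), gives $(1-2\alpha)L\le L_0$.

Let $v$ be a unit vector and $\Lambda=\mathrm{Var}_\nu\langle v,x\rangle$. Partition $B$ according to the integer $j=\lfloor\langle v,x-\mu\rangle\rfloor$. Let the nonempty parts have $\nu$-probabilities $\omega_j$ and means $\mu^{(j)}$. By maximality,

$$\alpha\big(\|\mu^{(j)}-a\|_2^2-\|\mu-a\|_2^2\big)\le\ln(1/\omega_j).$$

Average over $j$, and compare $\omega$ with the distribution $\frac132^{-|j|}$ on $\mathbb Z$:

$$\alpha\sum_j\omega_j\|\mu^{(j)}-\mu\|_2^2\le\sum_j\omega_j\ln\frac1{\omega_j}\le\sum_j\omega_j\ln(3\cdot2^{|j|})\le2+\sqrt\Lambda.$$

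Within each part, $\langle v,x\rangle$ has variance at most $1$, so the left side is at least $\alpha(\Lambda-1)$. Thus $\Lambda$ is bounded in terms of $r$ alone, and Lemma 5 applies:

$$t\le\mathbb E_\nu\ln w_a=L-\Delta\le(1-\delta_0)L+C\le\frac{1-\delta_0}{1-\delta_0/2}\,L_0+C.$$

Define $\delta$ by $1+2\delta=(1-\delta_0/2)/(1-\delta_0)$. We have shown that $\pi_a(B_0)\le Ce^{-(1+2\delta)t}$ for every $t$. Integrating this tail bound gives $\mathbb E_{\pi_a}[w_a^{1+\delta}\mathbb 1_{\mathcal X_a}]\le C$. Since the cells cover $\mathcal X$ and $q\ge\pi_a/3$,

$$\mathbb E_qw^{1+\delta}=\sum_x\frac{(e^{f(x)}\pi_0(x))^{1+\delta}}{q(x)^\delta}\le3^\delta\sum_{a\in\mathcal A}\mathbb E_{\pi_a}[w_a^{1+\delta}\mathbb 1_{\mathcal X_a}]\le C.$$

The upper bound on $Z(\theta)$ follows from $\mathbb E_qw=2^{-n}Z(\theta)$.

For sharpness, let $b=\beta(r!)^{-1/r}>c_r$, and take the Curie–Weiss model with $\theta_S=r!\,b\,n^{1-r}$ for $|S|=r$ and no other terms. Its norm is at most $\beta$. The mean field lower bound at the constant magnetization $m$ gives $\ln\mathbb E_0e^f\ge(b-c_r)m^rn-\mathcal O(1)$. ∎

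By duality and the Gibbs variational principle, the bound on $Z(\theta)$ is equivalent to an entropy inequality with optimal constant: every distribution $\nu$ on $\mathcal X$ satisfies

$$\beta_r\|\mathbb E_\nu\phi\|_r\le\mathrm{KL}(\nu\|\pi_0)+C.$$

**Theorem 7.** *Deterministic approximation error. If $\|\theta\|_p\le\beta<\beta_r$, then Algorithm 1 runs in time $\mathcal O(d\log d)+e^{\mathcal O(k)}$ and*

$$|Z(\theta)-\hat Z_k|\le\big(C(\beta/\beta_r)^k+e^{-k}\big)Z(\theta).$$

*Proof.* Theorem 6, applied to $\pm(\beta_r/\beta)\theta$, bounds the Taylor remainder:

$$\sum_{j>k}\frac{\mathbb E_0|f|^j}{j!}\le(\beta/\beta_r)^k\,\mathbb E_0e^{\beta_r|f|/\beta}\le C(\beta/\beta_r)^k.$$

Next we show that $\|f_l\|_{L^k}\le Ck2^{-l/6}$. The polynomial $f_0$ has at most $k^r$ terms, so $|f_0|\le\beta_rk$ by Hölder's inequality.

For $l\ge1$, write $f_l=\sum_{\mathrm{lev}(i)=l}x_ig_i(x_1,\dots,x_{i-1})$. By the ordering of the vertices, the coefficients of $g_i$ have $\ell_p$ norm at most $Ci^{-1/p}$. In degree at most $r-1$, the map from coefficients to $L^k$ has norm at most $1$ on $\ell_1$ and, by (3), at most $k^{(r-1)/2}$ on $\ell_2$. Riesz–Thorin interpolation bounds its norm on $\ell_p$ by $Ck^{1/p}$. So $\|g_i\|_{L^k}\le C(k/i)^{1/p}\le C2^{-l/p}$. Iterating (4) and using $2/p\ge4/3$ gives

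$$\|f_l\|_{L^k}^2\le k\cdot2^lk\cdot C2^{-2l/p}\le Ck^22^{-l/3}.$$

The algorithm omits from $f^j$ exactly the products $f_{l_1}\cdots f_{l_j}$ with $l_1+\dots+l_j>Mk$. By Hölder's inequality, their total contribution to the expectation is at most

$$\sum_{j\le k}\frac{(Ck)^j}{j!}\,2^{-Mk/12}\Big(\sum_{l\ge0}2^{-l/12}\Big)^j\le e^{Ck}2^{-Mk/12}\le e^{-k}$$

for large $M$. Since $Z(\theta)\ge2^n$, the error bound follows.

Finally, each monomial $x^T$ that arises satisfies $\sum_{i\in T}\mathrm{lev}(i)\le rMk$. The number of such sets is at most

$$4^{rMk}\prod_i\big(1+4^{-\mathrm{lev}(i)}\big)\le4^{rMk}e^{2k}.$$

So steps 3 and 4 take time $e^{\mathcal O(k)}$. ∎

**Theorem 8.** *Stochastic approximation error. Let $\|\theta\|_p\le\beta_r$ and $\varepsilon,\zeta\in(0,1)$. If $N\ge C(\zeta\varepsilon^{1+\delta})^{-1/\delta}$, then*

$$\mathbb P\big(|Z(\theta)-\tilde Z_N|\ge\varepsilon Z(\theta)\big)\le\zeta.$$

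*Proof.* For independent centered variables $Y_j$ and $0\le\delta\le1$, we have $\mathbb E|\sum_jY_j|^{1+\delta}\le2\sum_j\mathbb E|Y_j|^{1+\delta}$ (von Bahr & Esseen, 1965). Take $Y_j=w(x^{(j)})-\mathbb E_qw$. Theorem 6, Markov's inequality and $\mathbb E_qw\ge1$ bound the failure probability by $CN^{-\delta}\varepsilon^{-1-\delta}$. ∎

Beyond the critical radius, a Curie–Weiss block becomes ordered. It can then amplify interactions of vanishing norm into an arbitrary instance of MAX-CUT. Using ordered phases to encode MAX-CUT is a standard strategy (Sly & Sun, 2014).

**Theorem 9.** *Hardness. For all $\beta>\beta_r$ and $\gamma<1$, it is **NP**-hard to approximate $Z(\theta)$ within a factor $\exp(n^\gamma)$ on $\|\theta\|_p\le\beta$, even if all interactions have order exactly $r$.*

*Proof.* Fix a rational $b>c_r$ with $(r!)^{1/r}b<\beta$. Let $([v],E)$ be a graph with $v$ large. Let $Q$ be a fixed power of $v$, and put $N=Qv^{13}$ and $J=Qv^2$.

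The model has $N$ spins $y$. For each $i\in[v]$, it also has a block of $Q$ spins with average $\bar z_i$. So $n=Q(v^{13}+v)$, and we choose the power defining $Q$ so that $n^\gamma\le Q$. Define

$$A_j(y)=\binom Nj^{-1}\sum_{|S|=j}y^S,\qquad g(z)=-\sum_{\{i,j\}\in E}\bar z_i\bar z_j,\qquad f=bNA_r(y)+Jg(z)A_{r-2}(y).$$

By multilinearity, the maximum of $g$ is the integer $g_*=2\,\mathrm{maxcut}-|E|$.

The first part of $f$ has $\ell_p$ norm $bN\binom Nr^{-1/r}$, which tends to $(r!)^{1/r}b$. The second has norm at most

$$|E|\,J\Big(Q^2\tbinom N{r-2}\Big)^{-1/r}\le Cv^4(Q/N)^{1-2/r}\le Cv^{-1/3}.$$

So $\|\theta\|_p\le\beta$ for large $v$.

Let $F(t)=\ln\sum_y\exp(bNA_r(y)+tA_{r-2}(y))$, so that $Z(\theta)=\sum_ze^{F(Jg(z))}$. The summands defining $F$ depend only on the average $\bar y$. Hence $F$ can be evaluated to within $1$ in polynomial time.

We claim that $F'(t)\ge\kappa_b:=(b-c_r)m^r/(4b)$ for $|t|\le Jv^2=o(N)$. Since $A_j(y)=\bar y^j+\mathcal O(1/N)$, the states with $\bar y=\tau$ have total weight

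$$2^N\exp\big(N(b\tau^r-I(\tau))+o(N)\big),$$

uniformly in $\tau$ and $t$. At $\tau=m$, the function $b\tau^r-I(\tau)$ equals $4b\kappa_b$. Where $\tau^{r-2}\le2\kappa_b$, it is at most $2b\kappa_b$. The latter states therefore carry a vanishing fraction of the weight. As $F'(t)$ is the weighted mean of $A_{r-2}\in[-1,1]$, the claim follows.

Consequently,

$$F(Jg_*)\le\ln Z(\theta)\le F(Jg_*)+vQ\ln2.$$

The values $F(Jj)$ at consecutive integers $j\in[-v^2,v^2]$ increase by at least $\kappa_bQv^2$. For large $v$, an estimate of $\ln Z(\theta)$ to within $Q$ thus determines $g_*$. ∎

## 5. Numerical Values and Limits

We report no experiments, and the constants $M$ and $\delta$ have not been optimized. The radius itself is easy to evaluate, since $m$ solves $m\,\mathrm{artanh}\,m=rI(m)$.

| $r$ | $p$ | $m$ | $c_r$ | $\beta_r$ |
|---|---|---|---|---|
| 3 | 3/2 | 0.948 | 0.672 | 1.221 |
| 4 | 4/3 | 0.991 | 0.689 | 1.525 |

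**Parameters at the critical radius.** The Curie–Weiss model with $b=c_r$ lies in the critical ball and has $\|\theta\|_2\to0$. By (3), $\mathbb E_0h(f)\to h(0)$ for every fixed polynomial $h$. However, $f=c_rn\bar x^r+\mathcal O(1)$, so by Stirling's formula the states with $|\bar x-m|\le n^{-1/2}$ add a positive constant to $\mathbb E_0e^f$. Hence $\liminf\mathbb E_0e^f>1$. For small $\varepsilon$, no fixed polynomial is accurate both for these models and for $\theta=0$.

**Other norms.** The instances of Theorem 9 have bounded $\ell_p$ norm and $\|\theta\|_\infty\to0$. So every $\ell_{p'}$ ball with $p'>p$ is hard, however small its positive radius. This includes the Euclidean balls.

For $p'<p$, deleting boundedly many parameters from a vector of bounded $\ell_{p'}$ norm leaves $\ell_p$ norm at most $\beta_r/2$. Then $\mathbb E_0e^{2f}$ is bounded, and uniform sampling is an FPRAS at every radius.

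**Conclusion.** For binary models of order $r\ge3$, the radius $\beta_r$ is the limit of dimension-free quadrature, of the bound $Z(\theta)=\mathcal O(2^n)$, and of polynomial-time approximation. The last two hold at the radius itself. We leave open whether Algorithm 2 can be derandomized, and what the corresponding radius is for larger state spaces.
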